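# Exact Mind Change Complexity of Learning Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the mind change complexity of learning least Herbrand models of length-bounded logic programs from positive and negative facts.

Jain and Sharma proved that, under effective bounded finite thickness, the languages defined by at most $m$ rules are identifiable with mind change bound $\omega^m$ from positive data, and with bound $\omega\times m$ from positive and negative data. They asked whether the second bound is tight. We sharpen both halves of their theorem.

- The bound $\omega^m$ holds under a strictly weaker hypothesis. The reduced formal systems need not be listed; a computable bound on the number of languages they define is enough.
- The bound $\omega\times m$ is optimal for general frameworks, but not for logic programs. For linear programs, and for linearly-moded programs of bounded body length, over signatures with a constant and a function symbol of arity at least two, the exact value is $\omega\times(m-1)+1$. It is $\omega\times(m-1)$ if the empty language is excluded. The same values are exact for unions of at most $m$ pattern languages over every finite alphabet with at least two letters.
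- These exact values are unchanged by any oracle that does not compute the halting problem. With any oracle that does, they fall to $m$, or to $m-1$ without the empty language.

We also show that equivalence of $q$-clause programs in these classes is decidable only for $q\le 1$, which answers a second question of Jain and Sharma.

*Keywords:* Inductive Inference, Mind Change Complexity, Logic Programs, Pattern Languages, Bounded Finite Thickness.

## 1 Motivation and Introduction

Identification in the limit [Gol67] has been applied to logic programs since the work of Shapiro [Sha81]. Shinohara [Shi91] isolated a property, *bounded finite thickness*, which guarantees that systems with a bounded number of rules can be learned from positive data. It holds for linear Prolog programs [Shi91], for length-bounded elementary formal systems [Shi94], and for Krishna Rao's linearly-moded programs of bounded body length [KR96].

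Such results do not say how often the learner must revise its conjecture. Freivalds and Smith [FS93] measure this with an ordinal counter that has to decrease at every revision. A learner with bound $\omega\times k+n$, for instance, may first change its mind $n$ times, and may then grant itself a new finite allowance on $k$ occasions.

Extending work on pattern languages [JS97, AJS99], Jain and Sharma [JS02] considered an effective form of Shinohara's property. It requires that the minimal systems covering a finite sample can be listed by an algorithm. For the class $\mathcal L^m$ of languages defined by at most $m$ rules, they obtained the bound $\omega^m$ from texts (positive data) and $\omega\times m$ from informants (positive and negative data). If equivalence is decidable for systems of up to $q\geq 1$ rules, their argument gives $\omega\times(m-q)+(q-1)$ for the nonempty languages. The bound $\omega^m$ is tight [JS97]. They left open whether $\omega\times m$ is tight, and for which $q$ equivalence is decidable in their classes of logic programs.

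Luo and Schulte [LS06] later characterized the mind change complexity of not necessarily computable learners by a topological invariant, the accumulation order. This approach cannot settle the informant question, because a noncomputable learner needs only $m$ mind changes (Proposition 7). Any infinite lower bound must come from undecidability. To our knowledge, no such bound has been proved for these classes.

Our first result concerns texts. We obtain $\omega^m$ from Shinohara's original property together with a computable bound on the thickness (Theorem 5). This covers classes that cannot be represented in any framework with effective bounded finite thickness, with any fixed number of rules (Proposition 6).

Our main results concern informants. The following bounds for $\mathcal L^m$ are exact. The last row of the first column includes every finite alphabet with at least two letters.

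| Framework | No oracle, or one that does not compute the halting problem | Oracle that computes the halting problem |
|---|---|---|
| Worst case under effective bounded finite thickness | $\omega\times m$ | $m$ |
| The same, with equivalence decidable up to $q$ rules | $\omega\times(m-q)+q$ | $m$ |
| Linear programs; linearly-moded programs of bounded body length | $\omega\times(m-1)+1$ | $m$ |
| Unions of pattern languages | $\omega\times(m-1)+1$ | $m$ |

If the empty language is omitted, each successor ordinal in the table decreases by one. In particular, the bound $\omega\times(m-1)$ of Ambainis, Jain and Sharma [AJS99] for unions of up to $m$ pattern languages is optimal.

The upper bounds in the table follow from the method of [JS02]. The lower bounds are new. To make them exact, we must show that *each* rule after the first can force arbitrarily many further mind changes.

Three earlier ideas enter the proofs. The first is Beigel's Nonspeedup Theorem [BGGO93]. The second is that a single binary Horn clause can simulate arbitrary computations [DLR93, HW93, DLRW94]. We give a simulation suited to our purpose, using selector terms of the kind familiar from unification-based encodings of Boolean values [Mai04]. The third is the technique behind the undecidability of pattern inclusion [JSSY95, FR10], in the nonerasing form due to Bremer and Freydenberger [BF12].

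Section 2 fixes the learning model. Section 3 treats general frameworks and develops the lower bound method. Sections 4 and 5 apply it to logic programs and to pattern languages.

## 2 Ordinal Mind Change Identification

$N$ is the set of natural numbers. $K$ is the halting problem, and $K_n$ is the part of $K$ enumerated in $n$ steps. Turing reducibility is written $\le_T$. We write $q\mathbin{\dot-}1$ for $\max(q-1,0)$, and $\Lambda$ for the empty sequence.

**Definition 1** [JS02] A *language defining framework* $\langle U,R,\mathbf{Lang}\rangle$ consists of recursively enumerable sets $U$ of objects and $R$ of rules, and a map that assigns a language $\mathbf{Lang}(\Gamma)\subseteq U$ to each *formal system*, that is, to each finite $\Gamma\subseteq R$. We always require that

- $\mathbf{Lang}(\emptyset)=\emptyset$;
- the relation $x\in\mathbf{Lang}(\Gamma)$ is decidable; and
- $\Gamma\subseteq\Gamma'$ implies $\mathbf{Lang}(\Gamma)\subseteq\mathbf{Lang}(\Gamma')$.

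Two systems are *equivalent* if they define the same language. We put $\mathcal L^m=\{\mathbf{Lang}(\Gamma)\mid \mathrm{card}(\Gamma)\le m\}$.

A *text* for $L$ lists the elements of $L$, possibly with pauses. An *informant* for $L$ lists all objects, each labeled according to its membership in $L$. A finite labeled sequence is *consistent* with $L$ if all its labels are correct for $L$.

**Definition 2** [FS93, JS97, AJS99] A *learner* is a pair $(\mathbf M,\mathbf F)$ of computable maps on finite data sequences. $\mathbf M$ outputs a conjecture or "?", and does not return to "?" after a conjecture. $\mathbf F$ outputs an ordinal, which never increases as the sequence is extended.

The learner *identifies* $L$ from texts (informants) if, on every text (informant) for $L$, $\mathbf M$ converges to a formal system for $L$, and $\mathbf F$ decreases whenever $\mathbf M$ replaces one conjecture by another.

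$\mathbf{TxtEx}_\alpha$ and $\mathbf{InfEx}_\alpha$ consist of the classes identified by a single learner with $\mathbf F(\Lambda)=\alpha$.

Ordinals are represented by their Cantor normal forms. For an oracle $A$, let $\mathrm{mc}^A(\mathcal L)$ be the least $\alpha$ such that an $A$-computable learner with $\mathbf F(\Lambda)=\alpha$ identifies $\mathcal L$ from informants. Put $\mathcal L_+=\mathcal L-\{\emptyset\}$.

**Proposition 3** $\mathrm{mc}^A(\mathcal L)\le \mathrm{mc}^A(\mathcal L_+)+1$.

PROOF. Take a learner for $\mathcal L_+$ with bound $\alpha$. Conjecture $\emptyset$, with counter $\alpha+1$, until a positive datum has appeared and that learner has made a conjecture. From then on, copy its conjectures and its counter. ■

## 3 Conditions for learnability with mind change bound

A system $\Gamma$ is *reduced* for a finite $X\subseteq U$ if $X\subseteq\mathbf{Lang}(\Gamma)$ and no proper subset of $\Gamma$ has this property. Let $\mathrm{Min}^m_X$ be the set of systems of cardinality at most $m$ that are reduced for $X$.

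**Definition 4** A framework has

(a) *$m$-bounded finite thickness* [Shi91] if, for every finite $X$, the members of $\mathrm{Min}_X^m$ define only finitely many languages;

(b) *weakly effective $m$-bounded finite thickness* if the number of these languages is at most $b(X)$, for some computable function $b$;

(c) *effective $m$-bounded finite thickness* [JS02] if $\mathrm{Min}^m_X$ is finite and a complete list of it can be computed from $X$.

We omit $m$ when the property holds for all $m$. Clearly (c) implies (b), and (b) implies (a).

### 3.1 Learnability from positive data

Theorem 14 of [JS02] derives $\mathcal L^m\in\mathbf{TxtEx}_{\omega^m}$ from (c). Under (b), a learner may never know that it has found all the relevant systems. The counter below therefore pays in advance for systems that are discovered late.

**Theorem 5** *Let $m>0$. In every framework with weakly effective $m$-bounded finite thickness, $\mathcal L^m\in\mathbf{TxtEx}_{\omega^m}$.*

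PROOF. Fix a text, and let $X_n$ be the set of objects among its first $n$ entries. Let $G_n$ consist of the systems of cardinality at most $m$ that use only rules enumerated within $n$ steps and are reduced for some $X_i$ with $i\le n$. The sets $G_n$ are finite, increasing, and computable from the data. They all contain $\emptyset$.

Say that $\Gamma$ *fails at* $i$ if $\mathbf{Lang}(\Gamma)$ contains $X_{i-1}$ but not $X_i$. Define
$$E_j(n)=\{i\le n\mid \text{some }\Gamma\in G_n\text{ with }\mathrm{card}(\Gamma)\le j\text{ fails at }i\}\qquad(0\le j<m),$$
$$b_j(n)=1+\sum_{i\in E_{j-1}(n)}b(X_i)\qquad(1\le j\le m).$$

We claim that the members of $G_n$ of cardinality at most $j$ define at most $b_j(n)$ languages. Let $\Gamma\neq\emptyset$ be such a member, and let $i$ be least such that $\Gamma$ is reduced for $X_i$. Then $i\geq1$. Some $\Gamma'\subseteq\Gamma$ is reduced for $X_{i-1}$, and $\Gamma'\ne\Gamma$ by the choice of $i$. This $\Gamma'$ lies in $G_n$, and it fails at $i$ because $\Gamma$ is reduced for $X_i$. So $i\in E_{j-1}(n)$ and $\Gamma\in\mathrm{Min}^m_{X_i}$, which proves the claim.

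The time at which a system fails depends only on its language. Hence
$$\mathrm{card}(E_j(n))\le b_j(n)\qquad(1\le j<m).\tag{1}$$

*The conjectures.* Fix a computable enumeration of $U$. A *candidate* at time $n$ is a system $\Gamma\in G_n$ with $X_n\subseteq\mathbf{Lang}(\Gamma)$. A candidate is *best* if its characteristic string on the first $n$ objects is lexicographically least among the candidates.

$\mathbf M$ starts with $\emptyset$. It keeps its conjecture if that is a best candidate, or if there is no candidate. Otherwise it switches to a best candidate.

Let $\mu(n)$ be the number of mind changes up to time $n$. Cut the sequence of conjectures made so far into runs, cutting at each change where the old conjecture does not contain the current data. Within a run, the characteristic sequences strictly decrease in lexicographic order. So a run has at most $b_m(n)$ members. The last member of a completed run misses a datum that all later conjectures contain. So the last members of the runs define different languages, and there are at most $b_m(n)$ runs. Thus
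$$\mu(n)\le b_m(n)^2.\tag{2}$$

*The counter.* While $X_n=\emptyset$, the counter is $\omega^m$; no mind change occurs in this period. Afterwards it is
$$\sum_{j=1}^{m-1}\omega^{m-j}\times\bigl(b_j(n)-\mathrm{card}(E_j(n))\bigr)\;+\;\bigl(b_m(n)^2-\mu(n)\bigr).$$
By (1) and (2), this is an ordinal below $\omega^m$.

Once $X_n\neq\emptyset$, the set $E_0(n)$ no longer changes. Suppose some $E_j$ grows at the next step, and take the least such $j$. Then $b_1,\dots,b_j$ are unchanged. The coefficient of $\omega^{m-j}$ decreases, and all higher coefficients stay the same. If no $E_j$ grows, then all $b_j$ are unchanged, and the counter decreases exactly when $\mathbf M$ changes its mind. The counter is therefore valid, and $\mathbf M$ converges.

*Correctness.* Suppose the text is for $L\in\mathcal L^m$. Choose a system $\Gamma$ for $L$ of least cardinality. Each proper subset of $\Gamma$ misses an element of $L$. So, for all large $n$, $\Gamma$ is reduced for $X_n$ and is a candidate.

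The final conjecture is thus a best candidate for all large $n$. Its language contains $L$ and is lexicographically no greater than $L$. Hence it equals $L$. ■

The next result shows that Theorem 5 applies to new classes. It also shows that the bound $\omega\times m$ for informants does not extend to the weaker hypothesis.

**Proposition 6** *For every $m>0$ there is a framework with weakly effective bounded finite thickness such that $\mathcal L^m\notin\mathbf{InfEx}_\alpha$ for all $\alpha<\omega^m$, even if arbitrary decision procedures are allowed as conjectures.*

PROOF. The objects are the triples $(e,\alpha,n)$ with $e,n\in N$ and $\alpha<\omega^m$. Rules are finite sets of objects, and $\mathbf{Lang}(\Gamma)=\bigcup\Gamma$. Every singleton is a rule. The other rules are enumerated as follows.

Let $(\mathbf M_e,\mathbf F_e)$ list all pairs of partial computable maps on finite labeled sequences, with $\mathbf F_e$ taking values below $\omega^m$. For each $e$, start with $\sigma_0=\Lambda$ and $L_0=\emptyset$. At stage $t\ge1$, search for an extension $\sigma_t$ of $\sigma_{t-1}$ consistent with $L_{t-1}$, and an object $x_t=(e,\alpha_t,n)$, such that

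- $x_t\notin L_{t-1}$, and $x_t$ is not mentioned in $\sigma_t$;
- the procedure $\mathbf M_e(\sigma_t)$ rejects $x_t$; and
- $\mathbf F_e(\sigma_t)=\alpha_t$, with $\alpha_t<\alpha_{t-1}$ if $t>1$.

If the search succeeds, put $L_t=L_{t-1}\cup\{x_t\}$. Note that $\sigma_t$ is consistent with $L_t$.

Number the coefficients of an ordinal below $\omega^m$ from $1$ to $m$, most significant first. Let $j(1)=1$. For $t>1$, let $j(t)$ be the first position at which $\alpha_t$ and $\alpha_{t-1}$ differ. Let $t^-$ be the last stage before $t$ with $j(t^-)<j(t)$, or $0$ if there is none. Enumerate the rule $D_t=L_t-L_{t^-}$. By induction, $L_t$ is a union of at most $j(t)\le m$ rules.

Suppose $x_i\in D_t$ with $t>i$ and $j(t)=j$. Then the first $j-1$ coefficients are constant from stage $i$ to stage $t$. The $j$-th coefficient does not increase during these stages, and it decreases at $t$. For fixed $i$ and $j$, the number of such $t$ is therefore at most the $j$-th coefficient of $\alpha_i$.

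So $(e,\alpha,n)$ belongs to at most $2+\|\alpha\|$ rules, where $\|\alpha\|$ is the sum of the coefficients of $\alpha$. Every rule of a system reduced for $X$ meets $X$. This gives a computable bound on the number of such systems.

Now suppose $(\mathbf M_e,\mathbf F_e)$ identifies $\mathcal L^m$. At stage $t$, some extension of $\sigma_{t-1}$ consistent with $L_{t-1}$ yields a correct procedure for $L_{t-1}$. If $t>1$, this procedure accepts $x_{t-1}$, so it differs from $\mathbf M_e(\sigma_{t-1})$, and the counter has decreased. Hence every stage succeeds, and $\alpha_1>\alpha_2>\cdots$ is an infinite descending sequence. This is impossible. ■

For $m\ge2$, this class is not contained in $\mathcal L^{m'}$ for any $m'$ and any framework with effective $m'$-bounded finite thickness. Otherwise Proposition 7 below would give it the bound $\omega\times m'<\omega^m$.

### 3.2 Learnability from positive and negative data

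We first record the upper bounds. Part (a) is Theorems 18 and 29 of [JS02], with the empty language accounted for; the learners given there make no conjecture on it.

**Proposition 7** *Let $m>0$ and $0\le q\le m$.*

(a) *Suppose the framework has effective $m$-bounded finite thickness, and equivalence is decidable for systems of equal cardinality at most $q$. Then*
$$\mathcal L^m\in\mathbf{InfEx}_{\omega\times(m-q)+q}\quad\text{and}\quad\mathcal L^m_+\in\mathbf{InfEx}_{\omega\times(m-q)+(q\mathbin{\dot-}1)}.$$

(b) *Suppose the framework has $m$-bounded finite thickness, and $K\le_TA$. Then $\mathrm{mc}^A(\mathcal L^m)\le m$ and $\mathrm{mc}^A(\mathcal L^m_+)\le m-1$.*

PROOF. (a) Let $j\le m$ be the least cardinality of a system consistent with the data; if there is no such $j$, the learner changes nothing. Let $Z$ be the set of consistent systems of cardinality $j$. By monotonicity, these are reduced for the positive data. So $j$ and $Z$ are computable.

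The learner acts only when it has no conjecture, or when its conjecture is inconsistent with the data.

- If $j\le q$ and all members of $Z$ are equivalent, it adopts one of them, with counter $\omega\times(m-q)+(q-j)$.
- If $j>q$, it adopts a member of $Z$, with counter $\omega\times(m-j)+\mathrm{card}(Z)$.

In all other cases it keeps its conjecture and its counter.

The value $j$ never decreases, and $Z$ can only shrink while $j$ is constant. Two adoptions at the same $j\le q$ are impossible, since refuting the first conjecture refutes all of $Z$. Between two adoptions at the same $j>q$, the set $Z$ has lost a member. So the counter is valid.

On an informant for $L\in\mathcal L^m$, eventually $j$ is constant and all members of $Z$ define $L$. Hence $L$ is identified. The first adoption has $j=0$. For $\mathcal L^m_+$, the learner outputs "?" until a positive datum appears, so that its first adoption has $j\geq1$. This gives the two stated bounds.

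(b) With oracle $K$ one can compute $j$, find a member of $Z$, and decide whether $Z$ has two inequivalent members. Use the same learner with $q=m$. The convergence argument only needs $Z$ to define finitely many languages. ■

**Definition 8** A class $\mathcal L$ has *profile* $(m,q)$ if, for every oracle $A$,
$$\bigl(\mathrm{mc}^A(\mathcal L),\ \mathrm{mc}^A(\mathcal L_+)\bigr)=\begin{cases}\bigl(\omega\times(m-q)+q,\ \ \omega\times(m-q)+(q\mathbin{\dot-}1)\bigr)&\text{if }K\not\le_TA,\\ (m,\ m-1)&\text{if }K\le_TA.\end{cases}$$

Our lower bounds use families of languages that coincide unless certain computations halt.

**Definition 9** A *$k$-fold splitting family* consists of languages $L_{\mathbf e,s}$, for $\mathbf e\in N^k$ and $s\in\{0,1\}^k$, that are decidable uniformly in $\mathbf e$ and $s$ and satisfy
$$L_{\mathbf e,s}=L_{\mathbf e,s'}\iff s_i=s'_i\text{ for all }i\text{ with }e_i\in K.$$

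The following is the relativized Nonspeedup Theorem. We include its short standard proof.

**Lemma 10** [BGGO93] *Let $k\geq1$. Suppose sets $V(\mathbf e)\subseteq\{0,1\}^k$ are recursively enumerable in $A$, uniformly in $\mathbf e\in N^k$. If each $V(\mathbf e)$ has at most $k$ elements and contains $(K(e_1),\dots,K(e_k))$, then $K\le_TA$.*

PROOF. Use induction on $k$; the case $k=1$ is clear. Suppose that for every $e$ there is an $\mathbf e'$ such that $V(e,\mathbf e')$ contains $k$ vectors with the same first bit. Then searching for these vectors computes $K(e)$. Otherwise, fix an $e$ for which there is no such $\mathbf e'$. The vectors of $V(e,\mathbf e')$ with first bit $K(e)$, with that bit deleted, satisfy the hypothesis for $k-1$. ■

For the next two lemmas, fix an $A$-computable learner $(\mathbf M,\mathbf F)$ that identifies a class $\mathcal L$ from informants. The *weight* of $L\in\mathcal L$ is
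$$\mathrm{wt}(L)=\min\{\mathbf F(\sigma)\mid\sigma\text{ is consistent with }L\}.$$
Every weight is at most $\mathbf F(\Lambda)$.

**Lemma 11** *Let $L\in\mathcal L$, and let $\alpha$ be an ordinal.*

(a) *If every sequence consistent with $L$ is consistent with some $L'\in\mathcal L-\{L\}$ of weight at least $\alpha$, then $\mathrm{wt}(L)\ge\alpha+1$.*

(b) *If $\mathcal L$ contains all subsets with at most $n$ elements of some infinite set, and those with $n$ elements have weight at least $\alpha$, then $\mathrm{wt}(\emptyset)\ge\alpha+n$.*

(c) *Let $K\not\le_TA$. Suppose that, for every $\sigma$ consistent with $L$ and every $k\geq1$, there is a $k$-fold splitting family whose members lie in $\mathcal L$, are consistent with $\sigma$, and have weight at least $\alpha$. Then $\mathrm{wt}(L)\ge\alpha+\omega$.*

PROOF. (a) Let $\sigma$ be consistent with $L$. Extend it, consistently with $L$, to a sequence $\sigma'$ on which $\mathbf M$ is correct for $L$. Choose $L'$ for $\sigma'$. Extend $\sigma'$, consistently with $L'$, to a sequence $\tau$ on which $\mathbf M$ is correct for $L'$. Then $\mathbf F(\sigma)>\mathbf F(\tau)\ge\alpha$.

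(b) Apply (a) by downward induction on cardinality, each time adding a new element that the given sequence does not mention.

(c) Fix $\sigma$, $k$ and such a family. For given $\mathbf e$, let $I_s$ be the informant for $L_{\mathbf e,s}$ that begins with $\sigma$ and continues along a fixed computable enumeration of $U$. Write $I_s[n]$ for its first $n$ entries, and put $H_n=\{i\mid e_i\in K_n\}$.

Call $n\ge|\sigma|$ *good* if no $\mathbf M(I_s[n])$ is "?" and, for all $s$ and $s'$,
$$\mathbf M(I_s[n])=\mathbf M(I_{s'}[n])\iff s\text{ and }s'\text{ agree on }H_n.$$
Goodness is decidable in $A$, uniformly in $\mathbf e$. All large $n$ are good, because equal languages have the same informant $I_s$, while different languages receive different final conjectures.

Let $V(\mathbf e)$ consist of the characteristic vectors of the sets $H_n$ with $n$ good. By Lemma 10, some $V(\mathbf e)$ has more than $k$ elements. The sets $H_n$ form a chain. So for this $\mathbf e$ there are good times $n_0<\dots<n_k$ with $\mathrm{card}(H_{n_j})=j$.

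Choose the bits of $s$ in the order in which their positions enter this chain. The conjecture $\mathbf M(I_s[n_j])$ depends only on the first $j$ bits chosen, and the two values of the $j$-th bit give different conjectures. Choose a value for which the conjecture differs from $\mathbf M(I_s[n_{j-1}])$. Then
$$\mathbf F(\sigma)\ge\mathbf F(I_s[n_0])>\dots>\mathbf F(I_s[n_k])\ge\alpha .$$
Thus $\mathbf F(\sigma)\ge\alpha+k$ for every $k$. ■

To apply (c) repeatedly, we use one fixed family of finite sets. Let $\langle c,\mathbf e,s\rangle\in N$ be an injective computable coding of the triples with $c\in N$, $\mathbf e\in N^k$ and $s\in\{0,1\}^k$, over all $k\ge1$. Put
$$X_{c,\mathbf e,i}=\{\langle c,\mathbf e,s\rangle\mid s_i=1\},\qquad \mathcal S=\{X_{c,\mathbf e,i}\mid e_i\in K\}.$$
Then $\mathcal S$ is an infinite, recursively enumerable family of nonempty finite sets.

**Lemma 12** *Let $K\not\le_TA$. Let $W_X$, for $X\in\mathcal S$, be nonempty sets that are disjoint from one another and from a language $B$. For finite $Y\subseteq N$, put*
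$$B[Y]=B\cup\bigcup\{W_X\mid X\in\mathcal S,\ X\cap Y\ne\emptyset\}.$$
*If the languages $B[Y]$ with $\mathrm{card}(Y)\le n$ lie in $\mathcal L$ and are decidable uniformly in $Y$, then $\mathrm{wt}(B)\ge\omega\times n$.*

PROOF. We show by induction on $j$ that $\mathrm{wt}(B[Y])\ge\omega\times j$ whenever $\mathrm{card}(Y)\le n-j$. The case $j=0$ is trivial.

Let $\mathrm{card}(Y)\le n-j-1$, let $\sigma$ be consistent with $B[Y]$, and let $k\geq1$. Only finitely many $W_X$ contain an object mentioned in $\sigma$. Choose $c$ different from the first component of every code that lies in $Y$ or in one of these $X$. Put
$$L_{\mathbf e,s}=B[Y\cup\{\langle c,\mathbf e,s\rangle\}].$$
This is the disjoint union of $B[Y]$ and the sets $W_{X_{c,\mathbf e,i}}$ with $s_i=1$ and $e_i\in K$. So these languages form a $k$-fold splitting family, and they are consistent with $\sigma$. By induction, their weights are at least $\omega\times j$. Lemma 11(c) completes the step. ■

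We can now show that the general bounds are attained. The case $q=0$ is the tightness of $\omega\times m$.

**Theorem 13** *For every $q\ge0$ there is a framework with effective bounded finite thickness, and with decidable equivalence for systems of at most $q$ rules, such that $\mathcal L^m$ has profile $(m,q)$ for every $m\ge\max(q,1)$.*

PROOF. Let $X_0,X_1,\dots$ be a computable enumeration of $\mathcal S$ without repetitions. Let $Z$ be a disjoint copy of $N$. The rules are the elements of $N\cup Z$. The objects are the elements of $Z$, and the pairs $(t,B)$ with $t\in N$ and $B$ a $q$-element subset of $Z$. Define
$$\mathbf{Lang}(\Gamma)=(\Gamma\cap Z)\cup\{(t,B)\mid B\subseteq\Gamma,\ X_t\cap\Gamma\ne\emptyset\}.$$

Membership of an object depends only on a finite, computable set of rules, namely $\{z\}$ for $z\in Z$ and $B\cup X_t$ for $(t,B)$. So the reduced systems can be listed. If $\mathrm{card}(\Gamma)\le q$, then $\mathbf{Lang}(\Gamma)=\Gamma\cap Z$, so equivalence of such systems is decidable. Proposition 7 gives the upper bounds.

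Consider any $A$-computable learner for $\mathcal L^m$. The class contains all subsets of $Z$ with at most $m$ elements. So $\mathrm{wt}(\emptyset)\ge m$ by Lemma 11(b).

Now let $K\not\le_TA$. For a $q$-element set $B\subseteq Z$, put $W_{X_t}=\{(t,B)\}$. Then $B[Y]=\mathbf{Lang}(B\cup Y)$, and Lemma 12 gives $\mathrm{wt}(B)\ge\omega\times(m-q)$. By Lemma 11(b), $\mathrm{wt}(\emptyset)\ge\omega\times(m-q)+q$.

The lower bounds for $\mathcal L^m_+$ follow from Proposition 3. ■

## 4 Classes of logic programs

Fix a finite signature containing a constant $o$, a function symbol $f$ of arity at least two, and a target predicate $p$ of arity at least one. Let $B(p)$ be the set of ground atoms for $p$. For a definite program $P$, let $M_p(P)$ be the part of its least Herbrand model that lies in $B(p)$.

We abbreviate $p(t,o,\dots,o)$ by $p(t)$, and $f(x,y,o,\dots,o)$ by $[x\,|\,y]$. We use Prolog list notation, with $o$ as the empty list. The numeral $\overline a$ is the list of $a$ copies of $o$.

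**Definition 14** A clause is *simple* if it is a fact $p(t)$, or has the form $p(t)\leftarrow p(t')$ where $t'$ is a proper subterm of $t$.

Our lower bound uses only simple clauses. We first construct a splitting family from one fact and one recursive clause. We then show that further clauses can play the role of the elements of $Y$ in Lemma 12.

*Machines.* A two-stack machine over $\{0,\dots,d-1\}$ assigns words $u_{ab}$ and $v_{ab}$ to each pair of symbols $a,b$. It starts with the stacks $(0,0)$, and a step takes $(au,bv)$ to $(u_{ab}u,v_{ab}v)$. Such machines simulate Turing machines: $0$ marks the bottom of each stack, the state is kept on top of one stack, and the top of the other is the symbol being read.

Given $\mathbf e\in N^k$, reserve the symbols $1,\dots,k$ and two further symbols $*$ and $+$. We can compute from $\mathbf e$ a machine with an infinite run $(u_n,v_n)_{n\ge0}$, with both stacks always nonempty, that has the following two properties.

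(M1) For $1\le i\le k$, some $u_n$ begins with $i$ if and only if $e_i\in K$.

(M2) Say that time $n$ *announces* $X$ if $u_n=*\,c_0c_1\cdots c_l$ and $X=\{r\mid c_r=+\}$. The sets announced are exactly the members of $\mathcal S$.

The machine dovetails the enumerations of $K$ and $\mathcal S$, using other symbols for its work. When $e_i$ appears, it pushes $i$ on the first stack and pops it again. When a member of $\mathcal S$ appears, it moves its work to the second stack, writes the announcement on the first, erases it, and resumes.

*Terms.* A *cell* for the symbol $a$ is a term
$$[\,\overline a,\ [x_0,\dots,x_a\,|\,x],\ x_a\,],$$
where $x_0,\dots,x_a,x$ are distinct variables. When the second entry of a cell is unified with a long enough list, the third entry becomes entry number $a$ of that list.

For a word $u$ and a term $t$, let $\mathrm{st}(u,t)$ be the list of cells for the symbols of $u$, followed by the tail $t$. Every cell receives new variables.

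Below, sans-serif capitals are further distinct variables. Let $z_a$ be the list of length $k$ whose $i$-th entry, for $1\le i\le k$, is $\mathsf Z$ if $i=a$, and $o$ otherwise. The table of the machine is encoded by
$$T=[T_0,\dots,T_{d-1}],\qquad T_a=[T_{a0},\dots,T_{a,d-1}],\qquad T_{ab}=[\mathrm{st}(u_{ab},\mathsf L),\ \mathrm{st}(v_{ab},\mathsf R),\ z_a].$$

For $s\in\{0,1\}^k$, let $w_s$ be the list of length $k$ whose $i$-th entry is $o$ if $s_i=1$, and $\mathsf V_i$ if $s_i=0$. For parameters $c,c'\in N$, put
$$\begin{aligned}
t_0&=[\,\mathrm{st}(0,o),\ \mathrm{st}(0,o),\ \overline c\,],\\
\mathit{body}_s&=\bigl[\ [\,[\mathsf A,T,\mathsf Y]\,|\,\mathsf L\,],\ \ [\,[\mathsf B,\mathsf Y,[\mathsf L',\mathsf R',w_s]]\,|\,\mathsf R\,],\ \ \mathsf G\ \bigr],\\
\mathit{head}_s&=[\,\mathsf L',\ \mathsf R',\ [\,\overline{c'},\mathit{body}_s]\,].
\end{aligned}$$
Let $P_{\mathbf e,s}$ consist of the two simple clauses
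$$p(t_0),\qquad p(\mathit{head}_s)\leftarrow p(\mathit{body}_s).$$
Note that $t_0$ depends only on $c$, and not on $k$, $\mathbf e$, $s$ or $c'$.

**Lemma 15** *For fixed $k$, $c$ and $c'$, the languages $M_p(P_{\mathbf e,s})$ form a $k$-fold splitting family.*

PROOF. Membership is uniformly decidable, since the body of a simple clause is determined by its head and is smaller.

The atoms derived with exactly $n$ uses of the recursive clause are the ground instances of a single atom $p(t^s_n)$. Here $t^s_0=t_0$ and $t^s_{n+1}=\mathit{head}_s\theta$, where $\theta$ is a most general unifier of $t^s_n$ and $\mathit{body}_s$, taken in a fresh copy of the clause.

We show by induction that these unifiers exist and that
$$t^s_n=[\,\mathrm{st}(u_n,o),\ \mathrm{st}(v_n,o),\ g\,]\tag{3}$$
for some term $g$. Different cells of the two stacks have disjoint variables, although these variables may also occur in $g$.

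Suppose $u_n$ begins with $a$ and $v_n$ begins with $b$. Let the two top cells have the variables $x_0,\dots,x_a,x$ and $y_0,\dots,y_b,y$. Let $\lambda$ and $\rho$ be the tails of the two stack terms. Unification sets
$$\mathsf A=\overline a,\qquad \mathsf B=\overline b,\qquad \mathsf L=\lambda,\qquad \mathsf R=\rho,\qquad \mathsf G=g,$$
and leaves the equations
$$[x_0,\dots,x_a\,|\,x]=T,\qquad x_a=\mathsf Y,\qquad [y_0,\dots,y_b\,|\,y]=\mathsf Y,\qquad y_b=[\mathsf L',\mathsf R',w_s].$$

The variables of the top cells do not occur in $T$, $\lambda$ or $\rho$. So they can be bound to the corresponding parts of $T$, which gives $\mathsf Y=T_a$ and $y_b=T_{ab}$. What remains is
$$\mathsf L'=\mathrm{st}(u_{ab},\lambda),\qquad \mathsf R'=\mathrm{st}(v_{ab},\rho),\qquad w_s=z_a.$$
The last equation binds each $\mathsf V_i$ in $w_s$ to the $i$-th entry of $z_a$. It also binds $\mathsf Z$ to $o$ exactly when $1\le a\le k$ and $s_a=1$. This proves (3) for $n+1$.

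The calculation also shows how $t^s_n$ depends on $s$. Let $\mathsf Z_j$ be the copy of $\mathsf Z$ used in passing from time $j$ to time $j+1$. It never enters a stack. Hence $t_n^s$ is obtained from $t_n^{0\cdots0}$ by substituting $o$ for those $\mathsf Z_j$, $j<n$, for which $u_j$ begins with some $i\in\{1,\dots,k\}$ with $s_i=1$. By (M1), $M_p(P_{\mathbf e,s})$ depends only on the bits $s_i$ with $e_i\in K$.

Conversely, suppose $e_i\in K$, $s_i=1$ and $s'_i=0$. Choose $n$ such that $u_n$ begins with $i$. In $t^{s'}_{n+1}$, the variable $\mathsf Z_n$ stands at the position where $\mathit{head}_{s'}$ has $\mathsf V_i$ and $\mathit{head}_s$ has $o$.

Take a ground instance $t$ of $t^{s'}_{n+1}$ in which $\mathsf Z_n$ is replaced by $[o]$. Then $t$ is not an instance of $\mathit{head}_s$. It is not an instance of $t_0$ either, because its third entry is not a numeral. So $p(t)\in M_p(P_{\mathbf e,s'})-M_p(P_{\mathbf e,s})$. ■

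**Lemma 16** *Let $B=M_p(P_{\mathbf e,s})$. There are sets $W_X$ as in Lemma 12, and simple clauses $C_r$ computable from $r$, such that for all finite $Y\subseteq N$,*
$$M_p\bigl(P_{\mathbf e,s}\cup\{C_r\mid r\in Y\}\bigr)=B[Y].$$

PROOF. Let
$$g_r=\bigl[\ [\,[\overline *\,|\,\mathsf A],\ \mathsf Y_1,\dots,\mathsf Y_r,\ [\overline +\,|\,\mathsf B]\ |\ \mathsf L\,]\ \big|\ \mathsf G\ \bigr],$$
and let $C_r$ be the clause $p([o\,|\,g_r])\leftarrow p(g_r)$. Let $W_X$ consist of the atoms $p([o\,|\,t])$ such that $t$ is a ground instance of $t^s_n$ for some time $n$ that announces $X$.

By (3), a ground instance of $t^s_n$ determines $u_n$. So the sets $W_X$ are pairwise disjoint, and by (M2) they are nonempty. Moreover, such an instance matches $g_r$ exactly when time $n$ announces a set containing $r$.

A list with first entry $o$ is not an instance of any $t^s_n$, of $\mathit{body}_s$, or of any $g_r$. So the atoms produced by the clauses $C_r$ lie outside $B$ and have no further consequences. ■

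**Theorem 17** *Let $\mathcal C$ be a set of definite clauses that contains the simple clauses, and suppose $\langle B(p),\mathcal C,M_p\rangle$ is a framework with effective bounded finite thickness. Then $\mathcal L^m$ has profile $(m,1)$ for every $m>0$.*

PROOF. A one-clause program defines the empty language unless its clause is a fact for $p$. Two facts have the same ground instances only if they are renamings of each other. Indeed, since there are ground terms with different root symbols, the instances determine the nonvariable part of an atom, and also which positions carry the same variable. So Proposition 7 applies with $q=1$ and gives the upper bounds.

Consider any $A$-computable learner for $\mathcal L^m$. Programs of ground facts and Lemma 11(b) give $\mathrm{wt}(\emptyset)\ge m$.

Now let $K\not\le_TA$. Let $L_c$ be the set of ground instances of $p(t_0)$. We claim that
$$\mathrm{wt}(L_c)\ge\omega\times(m-1).$$
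This is trivial for $m=1$, so let $m\ge2$. By Lemmas 12 and 16, every language $M_p(P_{\mathbf e,s})$ has weight at least $\omega\times(m-2)$.

Given $\sigma$ consistent with $L_c$, choose $c'$ larger than the size of every atom in $\sigma$. Each $M_p(P_{\mathbf e,s})$ contains $L_c$, and all its other atoms contain $\overline{c'}$. So it is consistent with $\sigma$. The claim now follows from Lemma 15 and Lemma 11(c).

Every sequence consistent with $\emptyset$ is consistent with $L_c$ for large $c$. By Lemma 11(a), $\mathrm{wt}(\emptyset)\ge\omega\times(m-1)+1$. Proposition 3 gives the lower bounds for $\mathcal L^m_+$. ■

A clause is *linear* [Sha81] if, under every substitution, the total size of the arguments of each body atom is at most that of the head. Let $\mathbf{LC}$ be the set of linear clauses. Let $\mathbf{LMC}_k$ be the set of linearly-moded clauses [KR96] with at most $k$ body atoms, where we declare the arguments of $p$ to be inputs. For $k\ge1$, both sets yield frameworks with effective bounded finite thickness [JS02, Theorems 21, 22, 27 and 28].

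Simple clauses are plainly linear. For a predicate without output positions, the conditions for being linearly-moded [JS02, Definition 26] only require that the parametric size of the head dominate that of each body atom. So simple clauses also lie in $\mathbf{LMC}_1$.

**Corollary 18** *For $\mathbf{LC}$, and for $\mathbf{LMC}_k$ with $k\ge1$, the class $\mathcal L^m$ has profile $(m,1)$. In particular, $\mathcal L^m\in\mathbf{InfEx}_\alpha$ if and only if $\alpha\ge\omega\times(m-1)+1$.*

**Corollary 19** *In each of these classes, equivalence of programs with $q$ clauses is decidable if and only if $q\le1$.*

PROOF. The case $q\le1$ was treated in Theorem 17. By Lemma 15 with a one-entry tuple, $M_p(P_{e,0})=M_p(P_{e,1})$ if and only if $e\notin K$. For $q>2$, add the facts $p([o\,|\,\overline j])$, $1\le j\le q-2$, to both programs. These lie outside both models and do not match either body. ■

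## 5 Unions of pattern languages

Let $\Delta$ be a finite alphabet containing $0$ and $1$. A *pattern* $\pi$ is a nonempty word of letters and variables. Its language $L(\pi)$ consists of the words obtained by substituting nonempty words for the variables [Ang80].

Take the patterns, up to renaming, as rules, and let a system define the union of their languages. This framework has effective bounded finite thickness, because no pattern in a system reduced for $X$ is longer than the longest word in $X$. Two patterns have the same language exactly when they are renamings of each other [Ang80].

The first lemma lets a single pattern do the work of a finite union. Its construction follows Bremer and Freydenberger [BF12].

**Lemma 20** *Let $Q=L(\gamma_1)\cup\dots\cup L(\gamma_n)$ contain every word with a factor $11$. There are arbitrarily long patterns $\beta$, each with words $w$ and $w'$, such that for all $z\in\Delta^+$,*
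$$wzw'\in L(\beta)\iff z\in Q.$$

PROOF. We may assume that the $\gamma_i$ have disjoint variables. Write $\hat\pi$ for the result of replacing every variable of $\pi$ by $0$. Choose any $h\ge2$ such that no $\hat\gamma_i$ contains $1^h$. With new variables $a,b,x_1,\dots,x_n,y_0,\dots,y_n$, put
$$\begin{aligned}
\delta_i&=0\,x_i^h\,0\ \gamma_i\ 0\,x_i^h\,0,\\
t&=0\,\hat\delta_1\,0\,\hat\delta_2\cdots0\,\hat\delta_n\,0,\\
\beta&=ab\ \,1^{h+1}\ \,a\,x_1\cdots x_n\,b\ \,1^{h+1}\ \,y_0\delta_1y_1\cdots\delta_ny_n,\\
w&=0^{n+1}\ 1^{h+1}\ 0^n10^n\ 1^{h+1}\ t\ 01^h0,\\
w'&=01^h0\ t.
\end{aligned}$$

Suppose a substitution maps $\gamma_i$ to $z$. Extend it by
$$a\mapsto0^{n+1-i},\quad b\mapsto0^i,\quad x_i\mapsto1,\quad y_{i-1}\mapsto0\hat\delta_i\cdots0\hat\delta_n0,\quad y_i\mapsto0\hat\delta_1\cdots0\hat\delta_i0,$$
and map all remaining variables to $0$. The image of $\beta$ is $wzw'$.

Conversely, let $\theta(\beta)=wzw'$. If $z$ contains $11$, then $z\in Q$. Otherwise $1^{h+1}$ occurs exactly twice in $wzw'$, and these must be the two occurrences displayed in $\beta$. Hence
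$$\theta(ab)=0^{n+1}\quad\text{and}\quad\theta(ax_1\cdots x_nb)=0^n10^n.$$
So each $\theta(x_j)$ is a single letter, and $\theta(x_i)=1$ for some $i$.

Then $\theta(\delta_i)=01^h0\,\theta(\gamma_i)\,01^h0$ is a factor of $t\,01^h0\,z\,01^h0\,t$. The latter word has exactly two occurrences of $1^h$. Therefore $\theta(\gamma_i)=z$. ■

We next encode $\mathcal S$ in a sequence of numbers. Let $\mathrm{pr}(0),\mathrm{pr}(1),\dots$ be the primes, and put $N_X=\prod_{r\in X}\mathrm{pr}(r)$.

**Lemma 21** *There are a strictly increasing sequence $d_0,d_1,\dots$ of positive multiples of $3$, a number $\ell\geq1$, and a function $g:N^\ell\to N$ definable in Presburger arithmetic, such that*

(a) *$d_{n+\ell}=g(d_n,\dots,d_{n+\ell-1})$ for all $n$; and*

(b) *the even numbers among the differences $d_n-d_{n-1}$ are exactly the numbers $6N_X$ with $X\in\mathcal S$, and each of them occurs infinitely often.*

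PROOF. The set $\{N_X\mid X\in\mathcal S\}$ is recursively enumerable, and counter machines compute all partial recursive functions [Min67]. So there is a deterministic counter machine that runs forever and has a distinguished state with the following property. At the visits to this state, the first counter takes exactly the values $N_X$, each of them infinitely often.

Represent the configuration with state $i$ and counters $n_1,\dots,n_h$ by the $h+2$ positive integers
$$4i+1,\quad 4n_1+3,\quad\dots,\quad 4n_h+3,\quad a,$$
where $a=2n_1$ in the distinguished state, and $a=3$ otherwise. Concatenating the configurations of the run gives a sequence $a_0,a_1,\dots$.

Any $2h+4$ consecutive terms contain a complete configuration, and the beginning of a configuration is recognized by its residue $1$ modulo $4$. The term following these $2h+4$ terms belongs to the successor of the last complete configuration among them. One step of a counter machine is Presburger definable. So this term is a Presburger definable function of the preceding $2h+4$ terms; we give the function the value $0$ where the recipe does not apply.

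Now take $d_n=3(a_0+\dots+a_n)$ and $\ell=2h+5$. ■

Put $z_n=10^{d_0}10^{d_1}\cdots10^{d_n}1$. Since the $d_i$ are distinct, these words have the following property:
$$\text{if }u^3\text{ is a factor of }z_n,\text{ then }u\in0^*.\tag{4}$$
Indeed, if $u$ contained a $1$, the same factor $10^d1$ would occur across both junctions of $uuu$.

Let $D$ be the set of words that begin with $z_{\ell-1}$ and end with $1$.

**Lemma 22** *There is a finite union $Q$ of pattern languages that contains every word with a factor $11$ and satisfies $D-Q=\{z_n\mid n\ge\ell-1\}$.*

PROOF. In this proof we allow variables to be erased. For a pattern that contains a letter, the resulting language is a finite union of ordinary pattern languages, one for each set of erased variables.

Call $(n_0,\dots,n_\ell)$ *bad* if $n_\ell\ne g(n_0,\dots,n_{\ell-1})$. Ginsburg and Spanier [GS66] proved that every Presburger definable subset of $N^{\ell+1}$ is a finite union of sets
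$$\{\mathbf c+t_1\mathbf p_1+\dots+t_l\mathbf p_l\mid t_1,\dots,t_l\in N\},\qquad \mathbf c,\mathbf p_1,\dots,\mathbf p_l\in N^{\ell+1}.$$
Write the set of bad tuples in this way. By splitting each $t_i$ according to its residue modulo $3$, we may assume that all entries of the vectors $\mathbf p_i$ are multiples of $3$.

For each set in this union, take the pattern
$$x\,1\,\tau_0\,1\,\tau_1\cdots1\,\tau_\ell\,1\,x',\qquad\text{where }\tau_j=0^{c_j}y_1^{p_{1j}}\cdots y_l^{p_{lj}}.\tag{5}$$
Let $Q$ be defined by these patterns, the pattern $x11x'$, and the patterns $xax'$ for $a\in\Delta-\{0,1\}$.

A word in $D-Q$ has the form $10^{n_0}1\cdots10^{n_j}1$, and its first $\ell$ exponents are $d_0,\dots,d_{\ell-1}$. No $\ell+1$ consecutive exponents form a bad tuple, since otherwise the substitution $y_i\mapsto0^{t_i}$ would give a match with (5). By Lemma 21(a), the word is $z_j$.

Conversely, $z_n$ is binary and has no factor $11$. Suppose it matches a pattern (5). Each $y_i$ that occurs in the pattern occurs as a cube, so by (4) its image lies in $0^*$. Then $\ell+1$ consecutive exponents of $z_n$ form a bad tuple. This contradicts Lemma 21(a). ■

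**Theorem 23** *Over every finite alphabet with at least two letters, and for every $m>0$, the class of unions of at most $m$ pattern languages has profile $(m,1)$. In particular, the nonempty unions belong to $\mathbf{InfEx}_\alpha$ if and only if $\alpha\ge\omega\times(m-1)$.*

PROOF. Proposition 7 with $q=1$ gives the upper bounds. Consider any $A$-computable learner for the class. Patterns without variables and Lemma 11(b) give $\mathrm{wt}(\emptyset)\ge m$.

Now let $K\not\le_TA$. Take $Q$ from Lemma 22, and $\beta,w,w'$ from Lemma 20. With variables $v,x,y$, put
$$\pi_r=z_{\ell-1}\ v\ 1\,x^3\,1\,x^3\,y^{6\,\mathrm{pr}(r)}\,1.$$
Then $L(\pi_r)\subseteq D$.

If $\pi_r$ matches $z_n$, then by (4) the images of $x$ and $y$ lie in $0^+$. Since the $d_i$ are increasing positive multiples of $3$, it follows that
$$z_n\in L(\pi_r)\iff n\ge\ell+2\ \text{ and }\ 6\,\mathrm{pr}(r)\text{ divides }d_n-d_{n-1}.$$
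By Lemma 21(b), this divisibility holds exactly when $d_n-d_{n-1}=6N_X$ for some $X\in\mathcal S$ with $r\in X$.

Put $B=L(\beta)$ and
$$W_X=\{wz_nw'\mid n\ge\ell+2,\ d_n-d_{n-1}=6N_X\}.$$
These sets are nonempty and pairwise disjoint. By Lemmas 20 and 22, they are disjoint from $B$, and
$$L(w\pi_rw')-B=\bigcup\{W_X\mid X\in\mathcal S,\ r\in X\}.$$
So $B[Y]$ is defined by $\beta$ together with the patterns $w\pi_rw'$ for $r\in Y$. Lemma 12 gives $\mathrm{wt}(B)\ge\omega\times(m-1)$.

The pattern $\beta$ can be chosen longer than every word in a given finite sequence. So Lemma 11(a) gives $\mathrm{wt}(\emptyset)\ge\omega\times(m-1)+1$. Proposition 3 completes the proof. ■

## 6 Some Final Remarks

The lower bounds in Theorems 13, 17 and 23 never use the computability of the counter. They therefore hold for every system of ordinal notations, although learnability can in general depend on that choice [Amb95]. They also hold for every hypothesis space, since they only use the fact that one conjecture cannot be correct for two languages. Proposition 6, by contrast, is a statement about computable counters in Cantor normal form.

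The restriction on the alphabet in Theorem 23 is necessary. Over one letter, finite unions of pattern languages are effectively Presburger definable, so their equivalence is decidable. Proposition 7 with $q=m$ then gives the finite bound $m$.

Section 4 uses a function symbol of arity at least two. We have not determined the exact complexity for signatures in which all function symbols have arity at most one.
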